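# Optimality of the Square-Root Rate for the Regularization of Mean Field Game Partial Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary second-order Mean Field Game (MFG) Partial Differential Inclusions (PDI) can be regularized by replacing the Hamiltonian with a convex uniform approximation whose derivative is $\lambda^{-1}$-Lipschitz. For strongly monotone Lipschitz couplings, Osborne and Smears proved that the standard regularizations converge at the rate $\lambda^{1/2}$. For the coupling $F[m]=m+f$, we show that in dimension $d\ge2$ no such regularization, chosen independently of the source term, has a better worst-case rate. This holds even for smooth data, and even if the error in the value function is only tested against one fixed smooth function. In dimension one, the optimal worst-case $L^2$-rate for the value function is instead $\lambda$. For regularizations with uniform error $O(\lambda)$, and with $f$ bounded and continuous, we obtain the square-root lower bound for every prescribed Hamiltonian $H(p)$ that has a subdifferential of dimension at least three, such as $|p|$ when $d\ge3$. For a two-dimensional subdifferential it holds up to a factor $|\log\lambda|^2$. The proof sends the players along a variant of Whitney's arc of critical points. We also give one explicit smooth problem whose Moreau–Yosida error is $\lambda^{1/2}$ up to logarithms.

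## 1 Introduction

Mean Field Games, due to Lasry and Lions [6] and to Huang, Malhamé and Caines [5], describe equilibria of control problems with many players. When optimal controls are not unique, as in bang-bang or minimal-time problems [3], the Hamiltonian can be nondifferentiable. Osborne and Smears [8] treat this situation by coupling the Hamilton–Jacobi–Bellman (HJB) equation to a Kolmogorov–Fokker–Planck (KFP) inclusion:

$$
-\nu\Delta u+H(x,\nabla u)=F[m],\qquad -\nu\Delta m-G\in\operatorname{div}\big(m\,\partial_pH(x,\nabla u)\big)\quad\text{in }\Omega,
\tag{1.1}
$$

with $u=m=0$ on $\partial\Omega$. Here $u$ is the value function, $m$ is the density of players and $G$ is their source.

In [9], the same authors replace $H$ by a convex differentiable $H_\lambda$ with $|H_\lambda-H|\le\omega(\lambda)$. If $G\geq0$ and $F$ is Lipschitz and strongly monotone in $L^2$, they show that the regularized solutions satisfy

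$$
\|u-u_\lambda\|_{H^1(\Omega)}+\|m-m_\lambda\|_{L^2(\Omega)}\lesssim\omega(\lambda)^{1/2}
\tag{1.2}
$$

for small $\lambda$. For Moreau–Yosida regularization and mollification, this is the rate $\lambda^{1/2}$. It is obtained at the price of a Lipschitz constant of order $\lambda^{-1}$ for $\partial H_\lambda/\partial p$, and the finite element analysis of [10] balances these two quantities. Sales and Smears [13] have extended the qualitative convergence theory to fully nonlinear problems.

The examples in [9, Section 8] have $F\equiv0$ and do not concern the rate. Several ways of improving (1.2) look plausible. The perturbation of $H$ is only of order $\lambda$, so one could hope to gain from smooth data, or from a duality argument in a weaker norm. One could also design a better regularization, for example by adapting it to the point $x$, a possibility raised in [9, Section 3.2.2]. We are not aware of earlier lower bounds that address these options. In other settings, Christof and Meyer [1] showed that weaker norms need not give the expected gain for discretized obstacle problems, and Samakhoana and Grimmer [14] studied optimal smoothings of sublinear functions in the uniform norm.

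### 1.1 Long channels and heuristic derivation of the rate

Where $\nabla u$ lies at a kink of $H$, the players can switch between several drifts with no change in $u$. In the regularized game, a change of order one in the drift requires a change of at least order $\lambda$ in $\nabla u_\lambda$.

Suppose that the region of indifference is a channel of cross-section $a$ and length $1/a$ that joins two fixed parts of $\Omega$. Reverse the flow in the channel, and compensate by a change of size $a$ in $G$ at its ends. The exact solution $(u,m)$ does not change. If the regularized flow also reverses, then $u_\lambda$ changes by $\lambda/a$ along the channel. If it does not, then $m_\lambda$ changes by $a$, and so does $u_\lambda$ through the coupling. For $a=\lambda^{1/2}$, both outcomes give an error of order $\lambda^{1/2}$ on a macroscopic scale.

Such a channel must be folded many times, which is impossible in one dimension. In higher dimensions, the difficulty is to stop the regularized players from taking shortcuts between the folds.

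### 1.2 Contributions of this work

We work with $F[m]=m+f$. The regularizations are convex in $p$, lie at bounded distance from $H$, and have a $\lambda^{-1}$-Lipschitz derivative in $p$. Each lower bound uses two smooth sources that have *the same exact solution*, and shows that every regularization in the relevant class is inaccurate for one of them. The regularization may therefore depend on $x$, on $f$, and even on $(u,m)$, but not on which source is used.

Our first main result, Corollary 4.3, determines the best worst-case $L^2$-error for the value function:

$$
\operatorname{Err}(\lambda)\asymp\lambda\quad\text{if }d=1,\qquad\operatorname{Err}(\lambda)\asymp\lambda^{1/2}\quad\text{if }d\ge2 .
$$

The lower bound for $d\ge2$ needs only two controls, smooth data and one test function. Its data vary with $\lambda$. Proposition 8.1 gives a single smooth problem on the disc for which, with Moreau–Yosida regularization, each term in (1.2) is at least $c\lambda^{1/2}|\log\lambda|^{-8}$ for all small $\lambda$.

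In these examples the controls themselves forbid shortcuts. Our second main result, Theorem 4.4, treats prescribed Hamiltonians such as $H(p)=|p|$, where the players can move in every direction. It assumes that $|H_\lambda-H|\lesssim\lambda$ and uses a bounded continuous $f$. The lower bound is $\lambda^{1/2}$ if the subdifferential contains a three-dimensional ball, locally uniformly in $x$. It is $\lambda^{1/2}|\log\lambda|^{-2}$ for a two-dimensional ball. The channel is a Peano curve [12] with gaps opened between its blocks. This geometry goes back to Osgood's arcs of positive area [11] and to Whitney's function that is nonconstant on an arc of critical points [17].

Three other standard ideas enter the proofs: the monotonicity identity of [6], as used in [9]; the bound on electrical resistance by a test potential [2]; and the two-point and hypercube arguments of minimax estimation [16, Chapter 2].

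Sections 2 and 3 fix the setting, and Section 4 contains the main results. After the preliminary estimates of Section 5, we prove these results in Sections 6 and 7. Section 8 gives the explicit example.

## 2 Setting and Notation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\nu>0$. Integrals and norms are over $\Omega$ unless indicated otherwise. The following hypotheses hold throughout.

**(H1)** $H(x,p)=\sup_{\alpha\in\mathcal A}\{\mathsf b(x,\alpha)\cdot p-\mathsf c(x,\alpha)\}$, where $\mathcal A$ is a compact metric space and $\mathsf b,\mathsf c$ are continuous on $\overline\Omega\times\mathcal A$, with $|\mathsf b|\le L_H$.

**(H2)** $F[m]=m+f$ with $f\in L^2(\Omega)$, and $G$ is measurable with $0\le G\le2$.

These data satisfy the assumptions under which (1.2) is proved in [9, Theorem 4.3].

We write $H[\nabla v]=H(\cdot,\nabla v)$. The set of measurable selections of $\partial_pH(\cdot,\nabla v)$ is denoted by $D_pH[v]$. It is nonempty, and its elements are bounded by $L_H$ [8, Lemma 4.3]. Let $m_*\in H^1_0(\Omega)$ solve $-\nu\Delta m_*=1$.

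The next hypothesis, in which $k\in\{2,3\}$, is used only for Theorem 4.4.

**(H3)** There are a ball $B\subset\Omega$, vectors $p_0,b_0\in\mathbb R^d$, a number $r_0>0$ and a $k$-dimensional subspace $V\subset\mathbb R^d$ such that $b_0+q\in\partial_pH(x,p_0)$ for all $x\in B$ and all $q\in V$ with $|q|\le r_0$.

If $H$ is independent of $x$, this says that $k+1$ affinely independent drifts are optimal at some $p_0$. For $d\ge2$, every norm on $\mathbb R^d$ satisfies (H3) with $k=\min\{d,3\}$. For $s\in(0,1)$ we set

$$
M(s):=1\quad\text{if }k=3,\qquad M(s):=|\log s|^2\quad\text{if }k=2.
$$

**Notation for inequalities.** The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\Omega$, $\nu$, $L_H$, and on fixed auxiliary sets, functions and parameters. They are otherwise independent of $\lambda$, $H_\lambda$, $f$ and $G$.

## 3 Weak formulation and admissible regularizations

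**Definition 3.1** (Weak solution [8]). A weak solution of (1.1) is a pair $(u,m)\in H_0^1(\Omega)^2$ for which some $b\in D_pH[u]$ satisfies, for all $\varphi\in H^1_0(\Omega)$,

$$
\int\nu\nabla u\cdot\nabla\varphi+H[\nabla u]\varphi=\int(m+f)\varphi,
\tag{3.1}
$$

$$
\int\nu\nabla m\cdot\nabla\varphi+m\,b\cdot\nabla\varphi=\int G\varphi .
\tag{3.2}
$$

**Definition 3.2** (Regularizations). For $\lambda\in(0,1]$, let $\mathcal R(\lambda)$ be the set of continuous functions $H_\lambda$ on $\overline\Omega\times\mathbb R^d$ such that:

- $H_\lambda$ is convex in $p$;
- $\partial H_\lambda/\partial p$ is continuous, and is $\lambda^{-1}$-Lipschitz in $p$;
- $\omega:=\sup|H_\lambda-H|$ is finite.

Let $\mathcal R(\lambda,K)$ be the subset on which $\omega\le K\lambda$.

**Example 3.1.** The Moreau–Yosida regularization $\inf_q\{H(x,q)+|p-q|^2/(2\lambda)\}$ belongs to $\mathcal R(\lambda,L_H^2/2)$. Mollification in $p$ at radius $C\lambda$ belongs to $\mathcal R(\lambda,K)$ for suitable constants $C$ and $K$. See [9, Lemmas 3.2 and 3.3] for the bounds on $\omega$.

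For $H_\lambda\in\mathcal R(\lambda)$ and $t>0$, convexity gives

$$
t\,\frac{\partial H_\lambda}{\partial p}(x,p)\cdot q\le H(x,p+tq)-H(x,p)+2\omega.
$$

Dividing by $t$ and letting $t\to\infty$ shows that $|\partial H_\lambda/\partial p|\le L_H$. It also shows that

$$
H(x,p)=|\beta(x)\cdot p|\quad\Longrightarrow\quad\frac{\partial H_\lambda}{\partial p}(x,p)\text{ is a multiple of }\beta(x).
\tag{3.3}
$$

The regularized solution $(u_\lambda,m_\lambda)$ is defined by (3.1)–(3.2), with $H_\lambda$ in place of $H$ and with the drift $b_\lambda:=\frac{\partial H_\lambda}{\partial p}[\nabla u_\lambda]$. Both problems have a unique weak solution [9, Theorem 3.1 and Section 3.2.3].

## 4 Main results

Given two sources $G^\pm$, we write $(u_\lambda^\pm,m^\pm_\lambda)$ for the regularized solutions obtained with the same $H_\lambda$ and $f$.

### 4.1 Optimal worst-case rates

**Theorem 4.1** (Lower bound for smooth data). *Let $d\ge2$. There exist $\tau\in C_c^\infty(\Omega;\mathbb R^d)$ and $\phi,\psi\in C_c^\infty(\Omega)$, with $|\tau|+|\nabla\phi|\le1$ and $|\psi|\le1$, such that the following holds for every $\lambda\in(0,1]$. For the data*

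$$
H(x,p)=\big|\big(\tau(x)+\lambda^{1/2}\nabla\phi(x)\big)\cdot p\big|,\qquad f=-m_*,\qquad G^\pm=1\pm\lambda^{1/2}\psi,
$$

*both problems (1.1) have the solution $(0,m_*)$, and*

$$
\int\psi\,(u_\lambda^+-u_\lambda^-)\gtrsim\lambda^{1/2}\qquad\text{for every }H_\lambda\in\mathcal R(\lambda).
$$

The drifts and sources here are bounded in every $C^j$-norm, uniformly in $\lambda$. The function $m_*$ is smooth in $\Omega$, and it is a polynomial when $\Omega$ is a ball.

**Remark 4.1** (Consequences for the errors). Suppose that $G^\pm$ have a common exact solution $(u,m)$ and that $\int\psi(u_\lambda^+-u_\lambda^-)\ge r$. The triangle inequality and (5.7) below give

$$
\max_\pm\Big|\int\psi\,(u-u_\lambda^\pm)\Big|\ge\frac r2,\qquad\max_\pm\|m-m_\lambda^\pm\|_{H^{-1}}\gtrsim r .
$$

Thus the lower bound for the value function holds in every Lebesgue or Sobolev norm, including those of negative order.

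**Theorem 4.2** (One space dimension). *Let $d=1$ and let $H_\lambda$ be the Moreau–Yosida regularization. Then, for all $\lambda\in(0,1]$,*

$$
\|u-u_\lambda\|_{W^{1,1}}\lesssim\lambda,\qquad\|u-u_\lambda\|_{H^1}\lesssim\lambda^{5/6}.
$$

**Corollary 4.3** (Optimal rates). *Define*

$$
\operatorname{Err}(\lambda):=\sup_{H,f}\ \inf_{H_\lambda\in\mathcal R(\lambda)}\ \sup_G\ \|u-u_\lambda\|_{L^2},
$$

*where the suprema are over data satisfying (H1) and (H2) with $L_H=1$. For $\lambda\in(0,1]$, we have $\operatorname{Err}(\lambda)\asymp\lambda$ if $d=1$, and $\operatorname{Err}(\lambda)\asymp\lambda^{1/2}$ if $d\ge2$. Moreau–Yosida regularization attains both rates.*

### 4.2 Prescribed Hamiltonians

**Theorem 4.4** (Lower bound for a given Hamiltonian). *Let $H$ satisfy (H3).*

*(a) There is a $\psi\in C_c^\infty(\Omega)$ with the following property. For each $K\ge1$ and all sufficiently small $\lambda$, there are a continuous $f$ with $\|f\|_{L^\infty}\lesssim1$ and a number $a\in(0,\lambda^{1/4}]$ such that the sources $G^\pm=1\pm a\psi$ give the same solution of (1.1), and*

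$$
\int\psi\,(u_\lambda^+-u_\lambda^-)\ge c\,\frac{\lambda^{1/2}}{M(\lambda)}\qquad\text{for every }H_\lambda\in\mathcal R(\lambda,K).
$$

*The constant $c>0$ depends only on $\Omega$, $\nu$, $H$ and $K$.*

*(b) Let $\eta(\lambda)>0$ tend to zero as $\lambda\to0$. There is a bounded continuous $f$ with the following property. For every $K\geq1$ and every family $H_\lambda\in\mathcal R(\lambda,K)$, $\lambda\in(0,1]$, there is a source $G\in C^\infty(\overline\Omega)$, independent of $\lambda$ and with $\frac12\le G\le\frac32$, such that*

$$
\limsup_{\lambda\to0}\ \frac{\min\{\|u-u_\lambda\|_{L^1},\ \|m-m_\lambda\|_{H^{-1}}\}}{\eta(\lambda)\,\lambda^{1/2}/M(\lambda)}=\infty .
$$

In particular, for $H(p)=|p|$, any $d\ge2$ and any of the regularizations in Example 3.1, the exponent in (1.2) cannot be raised for either unknown.

**Remark 4.2** (Limits of the results). We do not know whether the logarithm is necessary when $k=2$, or whether $f$ can be taken smooth in Theorem 4.4. We do not claim that the exponent $5/6$ in Theorem 4.2 is optimal. The lower bounds concern the regularization error, and do not imply that the finite element rate of [10] is optimal.

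## 5 Preliminary results

**Lemma 5.1.** *The following statements hold uniformly over measurable vector fields with $|b|\le L_H$.*

1. *The operator $-\nu\Delta+b\cdot\nabla$ and its adjoint are isomorphisms from $H_0^1$ to $H^{-1}$ with bounded inverses.*
2. *The solution of (3.2) is continuous in $\Omega$, and $0\le m\lesssim1$.*
3. *If $d\geq2$, $G=1$ and $B_{4R}(x_0)\subset\Omega$, then $m\gtrsim1$ on $B_R(x_0)$.*

*Proof.* The first statement and the sign of $m$ are given in [9, Lemma 5.4] and the discussion following it. Boundedness and continuity follow from [4, Theorems 8.15 and 8.22], or from Sobolev embedding if $d=1$.

For the last statement, test (3.2) with a fixed $\varphi\in C_c^\infty(B_{2R}(x_0))$ of integral one. This gives

$$
1=\int m(-\nu\Delta\varphi+b\cdot\nabla\varphi)\lesssim\|m\|_{L^1(B_{2R}(x_0))}.
$$

Since $m$ is a nonnegative supersolution, the weak Harnack inequality [4, Theorem 8.18] bounds the last norm by a multiple of $\inf_{B_R(x_0)}m$. ∎

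The next lemma is a weighted form of the Lasry–Lions identity.

**Lemma 5.2.** *For $i=1,2$, let $(u_i,m_i,b_i)$ solve (3.1)–(3.2) with Hamiltonian $H_i$, source $G_i$ and the same $f$. Put $v=u_1-u_2$, $\mu=m_1-m_2$, $w=m_1b_1-m_2b_2$, $g=G_1-G_2$, and*

$$
\begin{aligned}
\mathcal E:=\mu^2&+m_1\big(H_2[\nabla u_2]-H_1[\nabla u_1]+b_1\cdot\nabla v\big)\\
&+m_2\big(H_1[\nabla u_1]-H_2[\nabla u_2]-b_2\cdot\nabla v\big).
\end{aligned}
$$

*Then $\int\mathcal E=\int gv$. Moreover, for all $\phi\in C_c^\infty(\Omega)$,*

$$
\int g\phi=\int-\nu\mu\Delta\phi+w\cdot\nabla\phi,
\tag{5.1}
$$

$$
\int\phi\,\mathcal E=\int g\phi v+\nu\mu\,(2\nabla v\cdot\nabla\phi+v\Delta\phi)-v\,w\cdot\nabla\phi .
\tag{5.2}
$$

*Proof.* Identity (5.1) is the difference of the KFP equations. Next, test this difference with $\phi v$, test the difference of the HJB equations with $\phi\mu$, and subtract. The result is

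$$
\int\phi\,\mathcal E+\nu(v\nabla\mu-\mu\nabla v)\cdot\nabla\phi+v\,w\cdot\nabla\phi=\int g\phi v .
$$

Integration by parts gives (5.2). The same computation with $\phi\equiv1$ gives $\int\mathcal E=\int gv$. ∎

We need (1.2) with uniform constants, together with a term that is discarded in its proof [9, Lemma 7.3].

**Lemma 5.3.** *Let $H_\lambda\in\mathcal R(\lambda)$, and define the nonnegative function*

$$
\mathcal B:=H_\lambda[\nabla u]-H_\lambda[\nabla u_\lambda]-b_\lambda\cdot\nabla(u-u_\lambda).
$$

*Then*

$$
\|m-m_\lambda\|_{L^2}^2+\int m_\lambda\mathcal B\lesssim\omega,
\tag{5.3}
$$

$$
\|u-u_\lambda\|_{H^1}\lesssim\|m-m_\lambda\|_{H^{-1}}+\omega .
\tag{5.4}
$$

*Proof.* Apply Lemma 5.2 with the regularized problem as the first problem and (1.1) as the second, so that $g=0$. In $\mathcal E$, the coefficient of $m_\lambda$ is at least $\mathcal B-\omega$. The coefficient of $m$ is at least $-\omega$, because $b\in D_pH[u]$. Lemma 5.1 then gives (5.3).

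By Lipschitz continuity, $H[\nabla u_\lambda]-H[\nabla u]=\hat b\cdot\nabla v$ for a measurable field with $|\hat b|\le L_H$. Hence

$$
-\nu\Delta v+\hat b\cdot\nabla v=\mu+h,\qquad|h|\le\omega,
\tag{5.5}
$$

and Lemma 5.1 gives (5.4). ∎

**Lemma 5.4.** *Let $H_\lambda\in\mathcal R(\lambda)$, and apply the notation of Lemma 5.2 to the regularized solutions for two sources $G^+$ and $G^-$. Put $\delta=b_\lambda^+-b_\lambda^-$ and $\underline m=\min\{m_\lambda^+,m_\lambda^-\}$. Then $\mathcal E\ge0$ and, almost everywhere,*

$$
|\mu|+\lambda^{1/2}\underline m\,|\delta|+|w-\underline m\,\delta|\lesssim\mathcal E^{1/2}.
\tag{5.6}
$$

*Moreover,*

$$
\|v\|_{H^1}\lesssim\|\mu\|_{H^{-1}}\lesssim\|g\|_{L^2}.
\tag{5.7}
$$

*Proof.* A convex function $\Phi$ on $\mathbb R^d$ with $\lambda^{-1}$-Lipschitz gradient satisfies

$$
\Phi(q)-\Phi(p)-\nabla\Phi(p)\cdot(q-p)\ge\tfrac\lambda2|\nabla\Phi(q)-\nabla\Phi(p)|^2;
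$$

see [7, Theorem 2.1.5]. Therefore $\mathcal E\ge\mu^2+\lambda\underline m|\delta|^2$. Since $\underline m\lesssim1$ and $|w-\underline m\delta|\le L_H|\mu|$, we obtain (5.6).

The function $v$ satisfies an equation of the form (5.5) with $h=0$, which gives the first bound in (5.7). The second follows from $\|\mu\|_{L^2}^2\le\int gv\lesssim\|g\|_{L^2}\|\mu\|_{L^2}$. ∎

## 6 Proofs of Theorems 4.1 and 4.2 and of Corollary 4.3

### 6.1 Proof of Theorem 4.1

After a translation, $\Omega$ contains a closed ball $\overline{B_0}$ centred at the origin. Choose nonzero $\phi,\chi\in C_c^\infty(B_0)$ that are invariant under rotations of the $(x_1,x_2)$-plane. We require that $\operatorname{supp}\phi$ avoids $\{x_1=x_2=0\}$ and that $\chi>0$ on $\operatorname{supp}\phi$. Set

$$
\tau=\chi\,(-x_2,x_1,0,\dots,0),\qquad\beta=\tau+\lambda^{1/2}\nabla\phi,
$$

with $\chi$ and $\phi$ scaled so that $|\tau|+|\nabla\phi|\le1$. Then $\operatorname{div}\tau=0$ and $\tau\cdot\nabla\phi=0$. Consequently,

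$$
|\beta|\ge|\tau|\gtrsim1\quad\text{and}\quad\beta\cdot\nabla\phi=\lambda^{1/2}|\nabla\phi|^2\qquad\text{on }\operatorname{supp}\phi .
\tag{6.1}
$$

Let $\psi=-\kappa\Delta\phi$, where $0<\kappa\le\min_{\overline{B_0}}m_*$ is small enough that $|\psi|\le1$. The fields $b^\pm=\pm\kappa\beta/m_*$ belong to $D_pH[0]$, and $-\operatorname{div}(m_*b^\pm)=\pm\lambda^{1/2}\psi$. Thus $(0,m_*)$ solves (1.1) for both sources.

Now let $H_\lambda\in\mathcal R(\lambda)$. By (3.3), the field $\delta$ is parallel to $\beta$, so (6.1) gives $|\delta\cdot\nabla\phi|\lesssim\lambda^{1/2}|\delta|$. It follows from (5.6) that $|w\cdot\nabla\phi|\lesssim\mathcal E^{1/2}$. Since $g=2\lambda^{1/2}\psi$, Lemma 5.2 yields

$$
2\kappa\lambda^{1/2}\|\nabla\phi\|_{L^2}^2=\int g\phi\lesssim\Big(\int\mathcal E\Big)^{1/2}=\Big(2\lambda^{1/2}\int\psi v\Big)^{1/2}.
$$

Squaring proves the theorem. ∎

### 6.2 Proof of Theorem 4.2

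Write $\Omega=(0,\ell)$, $q=(u_\lambda-u)'$ and $\mu=m_\lambda-m$. By (5.5) and the KFP equations, there is a constant $\gamma$ such that

$$
\nu q'=\hat bq-\mu-h,\qquad\nu\mu'+b_\lambda\mu=\gamma-m(b_\lambda-b),\qquad|h|\lesssim\lambda .
\tag{6.2}
$$

In particular, $q\in H^1$. We also have $\int q=0$ and $\mu(0)=\mu(\ell)=0$. Choose $s\in\{-1,1\}$ with $s\gamma\le0$. We claim that $sq\lesssim\lambda$.

Let $I=(x_0,x_1)$ be a component of the open set $\{x\in\Omega:sq(x)>L_H\lambda\}$. Since $\int q=0$, we have $I\ne\Omega$. For Moreau–Yosida regularization,

$$
b_\lambda\in\partial_pH(\cdot,u_\lambda'-\lambda b_\lambda);
$$

see [9, (3.9)]. On $I$ we have $s(u_\lambda'-\lambda b_\lambda-u')>0$, so monotonicity of the subdifferential gives $s(b_\lambda-b)\ge0$. By (6.2), the function

$$
x\mapsto s\mu(x)\exp\Big(\nu^{-1}\int_0^xb_\lambda\Big)
$$

is nonincreasing on $I$. Hence each $x\in I$ satisfies at least one of the following:

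- $x_0>0$, and $s\mu\ge0$ on $(x_0,x)$;
- $x_1<\ell$, and $s\mu\le0$ on $(x,x_1)$.

Indeed, the boundary values of $\mu$ give the first alternative if $x_1=\ell$, and the second if $x_0=0$. Otherwise the sign of $s\mu(x)$ decides.

In the first case, $sq(x_0)=L_H\lambda$ and $\nu(sq)'\le L_H\,sq+|h|$ on $(x_0,x)$. In the second, $sq(x_1)=L_H\lambda$ and $\nu(sq)'\ge-L_H\,sq-|h|$ on $(x,x_1)$. Gronwall's inequality, applied forwards or backwards, proves the claim.

Since $q$ has mean zero, $\|q\|_{L^1}=2\int(sq)_+\lesssim\lambda$. This is the first bound. Next, (6.2) and Lemma 5.3 give $\|q'\|_{L^2}\lesssim\lambda^{1/2}$. Since $q$ has a zero, $\|q\|_{L^\infty}^2\le2\|q\|_{L^2}\|q'\|_{L^2}$. Together with $\|q\|_{L^2}^2\le\|q\|_{L^1}\|q\|_{L^\infty}$, this gives

$$
\|q\|_{L^2}^3\le2\|q\|_{L^1}^2\|q'\|_{L^2}\lesssim\lambda^{5/2},
$$

which is the second bound. ∎

### 6.3 Proof of Corollary 4.3

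The upper bounds follow from Lemma 5.3 and Theorem 4.2. The lower bound for $d\ge2$ follows from Theorem 4.1 and Remark 4.1.

For $d=1$, take $H(p)=|p|$, $f=-m_*$ and a nonzero $\phi\in C_c^\infty(\Omega)$. Put $G^\pm=1\mp\kappa\phi''$ with $\kappa>0$ small. Both problems have the solution $(0,m_*)$, with drifts $\pm\kappa\phi'/m_*$. For any $H_\lambda\in\mathcal R(\lambda)$, (5.1) and (5.6) give

$$
1\lesssim\int g\phi\lesssim\lambda^{-1/2}\Big(\int\mathcal E\Big)^{1/2}=\lambda^{-1/2}\Big(\int gv\Big)^{1/2}.
$$

Thus $\|u_\lambda^+-u_\lambda^-\|_{L^2}\gtrsim\lambda$. ∎

## 7 Proof of Theorem 4.4

We rotate coordinates so that $V=\mathbb R^k\times\{0\}$. All cubes have sides parallel to the axes.

We use the Whitney decomposition in the following form [15, Chapter VI, §1]. The complement of a nonempty closed set is a union of cubes $W$ with disjoint interiors, with centres $x_W$ and side lengths $\ell_W$. The enlarged cubes $\frac98W$ have bounded overlap, and on each of them the distance to the closed set is comparable to $\ell_W$. There are smooth cutoffs $0\le\chi_W\le1$, equal to one on $W$ and supported in $\frac98W$, with $|D^i\chi_W|\lesssim\ell_W^{-i}$. The partition of unity $\widetilde\chi_W=\chi_W/\sum_{W'}\chi_{W'}$ satisfies the same bounds.

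### 7.1 Construction of the channel

The first lemma provides a bounded flow that carries a flux of order $a$ through a set $Z$. It also provides a test function that rises by order one from one end of the flow to the other, although its gradient is $O(a)$ on $Z$.

**Lemma 7.1.** *For every open cube $Q\subset\mathbb R^d$, there are $\psi\in C_c^\infty(Q)$ and a compact set $Q'\subset Q$ with the following property. For all sufficiently small $a>0$, there exist*

- *a nonempty compact set $Z\subset Q$,*
- *a measurable field $J:\mathbb R^d\to V$ that vanishes outside $Z$, with $|J|\le1$,*
- *a smooth function $\phi$ supported in $Q'$,*

*such that*

$$
-\operatorname{div}J=a\psi,\qquad\int_Q\psi\phi=1,\qquad|\nabla\phi|\lesssim a\ \text{ on }Z,\qquad|D^2\phi|\lesssim M(a).
\tag{7.1}
$$

*The hidden constants depend only on $Q$ and $d$.*

*Proof.* By scaling, we may take $Q=(-4,5)^d$. Let $n$ be the largest integer with $(9\cdot3^n)^{1-k}\ge a$, so that $n\asymp|\log a|$. Steps 1–4 take place in $\mathbb R^k$.

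*Step 1: Peano's ordering.* Let $t_*=3^{kn}-1$. Write an integer $0\le t\le t_*$ in base three as $t_1\dots t_{kn}$, with the most significant digit first. Let $s_i$ be the sum of the digits $t_{i'}$ with $i'<i$ and $i'\not\equiv i\pmod k$. Put $\hat t_i=t_i$ if $s_i$ is even, and $\hat t_i=2-t_i$ otherwise. Define $P(t)\in\{0,\dots,3^n-1\}^k$ by giving its $l$-th coordinate the digits $\hat t_l,\hat t_{l+k},\dots$.

For each $i$, the map $(t_1,\dots,t_i)\mapsto(\hat t_1,\dots,\hat t_i)$ is bijective. Hence $P$ is a bijection, and for $0\le j\le n$,

$$
\lfloor P_l(t)/3^j\rfloor=\lfloor P_l(t')/3^j\rfloor\ \text{ for all }l\quad\Longrightarrow\quad|t-t'|<3^{kj}.
\tag{7.2}
$$

Also, $P(0)=0$, and $P(t_*)$ is the opposite corner of the grid.

The points $P(t)$ and $P(t+1)$ are neighbours. To see this, note that adding one raises some digit $t_i$ by one and changes all later digits from $2$ to $0$. At a later position $i'\not\equiv i$, the parity of $s_{i'}$ also changes, so $\hat t_{i'}$ is unchanged. At a position $i'\ge i$ with $i'\equiv i$, the parity of $s_{i'}$ equals that of $s_i$, both before and after. Thus exactly one coordinate changes, by $+1$ if $s_i$ is even and by $-1$ if $s_i$ is odd.

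*Step 2: opening gaps.* For $0\le j<n$, define the nondecreasing integers

$$
\gamma_j=\big\lceil\max\{2^j,\ 3^j/n,\ 3^n4^{j-n}\}\big\rceil .
$$

Note that $\gamma_0=1$. Put $y(0)=0$. For $0<i<3^n$, put $y(i)=y(i-1)+\gamma_j$, where $3^j$ is the largest power of three dividing $i$. The integer $N=y(3^n-1)$ satisfies

$$
3^n-1\le N\le3^n\sum_{j=0}^{n-1}\Big(3^{-j}+(2/3)^j+\frac1n+(3/4)^{n-j}\Big)\le9\cdot3^n .
$$

Set $\varepsilon=1/N$. Then $\varepsilon\asymp3^{-n}$ and $a\le\varepsilon^{k-1}\lesssim a$.

Let $\Gamma$ be the polygonal path through the points

$$
z_t=\varepsilon\big(y(P_1(t)),\dots,y(P_k(t))\big),\qquad t=0,\dots,t_* .
$$

It is a simple path in $[0,1]^k$, runs along edges of $\varepsilon\mathbb Z^k$, and joins $0$ to $\mathbf 1=(1,\dots,1)$. Let $\Sigma=[-1,0]^k\cup\Gamma\cup[1,2]^k$. Define $T$ on $\Gamma$ by $T(z_t)=t/t_*$ and affine interpolation on each segment. Extend $T$ by $0$ on the first cube and by $1$ on the second. We claim that, for $z,z'\in\Sigma$ and $0\le j<n$,

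$$
|z-z'|<\varepsilon\gamma_j\quad\Longrightarrow\quad|T(z)-T(z')|\lesssim3^{k(j-n)}.
\tag{7.3}
$$

Projection onto $[0,1]^k$ maps $\Sigma$ to $\Gamma$, preserves $T$ and does not increase distances. We may therefore assume that $z$ and $z'$ lie on two segments of $\Gamma$.

Each segment is a product of intervals of the form $\{\varepsilon y(i)\}$ or $[\varepsilon y(i-1),\varepsilon y(i)]$. The distance between two such intervals is attained at endpoints. The two segments therefore have endpoints $z_t$ and $z_{t'}$ with $|z_t-z_{t'}|\le|z-z'|<\varepsilon\gamma_j$.

If the hypothesis of (7.2) failed, then some coordinate of $z_t$ and $z_{t'}$ would differ by at least $\varepsilon\gamma_j$. Hence $|t-t'|<3^{kj}$, and $|T(z)-T(z')|\le(3^{kj}+1)/t_*$. This proves (7.3).

Let $\Lambda=\Sigma\cap\varepsilon\mathbb Z^k$. For distinct $z,z'\in\Lambda$, take the largest $j<n$ with $\varepsilon\gamma_j\le|z-z'|$. Then $|T(z)-T(z')|\lesssim3^{k(j-n)}$. This follows from (7.3) with $j+1$ if $j<n-1$, and from $0\le T\le1$ if $j=n-1$. The definition of $\gamma_j$ gives

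$$
|z-z'|\gtrsim\max\{\varepsilon2^j,\ 3^{j-n}/n,\ 4^{j-n}\}.
$$

We deduce that

$$
|T(z)-T(z')|\lesssim\min\big\{M(a)|z-z'|^2,\ \varepsilon^{k-5}|z-z'|^5\big\}.
\tag{7.4}
$$

For the first bound, use the term $3^{j-n}/n$ if $k=2$, and use $27^{j-n}\le16^{j-n}$ if $k=3$. For the second, use $3^{kj}\le2^{5j}$.

*Step 3: the test function.* Take the Whitney decomposition of $\mathbb R^k\setminus\Lambda$, and let $z_W\in\Lambda$ be a point nearest to $W$. Put $\phi_0=T$ on $\Lambda$, and $\phi_0=\sum_WT(z_W)\widetilde\chi_W$ elsewhere.

Let $z\in\Lambda$ be nearest to a point $x\notin\Lambda$, and write $d_\Lambda(x)=|x-z|$. Every cube that contributes at $x$ satisfies $|z_W-z|\lesssim d_\Lambda(x)$. Hence $\phi_0$ is constant near each point of the finite set $\Lambda$, and so it is smooth. Differentiating $\phi_0-T(z)=\sum_W(T(z_W)-T(z))\widetilde\chi_W$ and using (7.4) gives

$$
0\le\phi_0\le1,\qquad|\nabla\phi_0|\lesssim\min\{M(a)d_\Lambda,\ \varepsilon^{k-5}d_\Lambda^4\},\qquad|D^2\phi_0|\lesssim M(a).
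\tag{7.5}
$$

For small $a$, we also have $\phi_0=0$ on $[-\frac34,-\frac14]^k$ and $\phi_0=1$ on $[\frac54,\frac74]^k$.

*Step 4: the flow.* Fix smooth probability densities $\theta_0$ and $\theta_1$ supported in these two cubes, respectively. Let $Y_0,Y_1,\xi$ be independent random points, where $Y_i$ has density $\theta_i$ and $\xi$ is uniform on $[0,\varepsilon]^k$. Let $\widetilde\Gamma$ be the path that goes straight from $Y_0$ to $\xi$, follows $\Gamma+\xi$, and goes straight from $\mathbf 1+\xi$ to $Y_1$. Define a vector measure $J_0$ by its action on continuous fields $\Phi$:

$$
\int_{\mathbb R^k}\Phi\cdot\mathrm dJ_0=a\,\mathbb E\int_{\widetilde\Gamma}\Phi\cdot\mathrm dx .
$$

Taking $\Phi$ to be a gradient shows that $-\operatorname{div}J_0=a(\theta_1-\theta_0)$. The path stays within $\sqrt k\,\varepsilon$ of $\Sigma$, so $J_0$ is supported in $\{d_\Lambda\le4\varepsilon\}$.

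We next bound the density of $J_0$. A cube of side $\varepsilon$ contains a length $O(\varepsilon)$ of $\Gamma$. Thus the expected length measure of $\Gamma+\xi$ has density $O(\varepsilon^{1-k})$.

The first segment has bounded length. Its point $(1-s)\xi+sY_0$, for $0<s<1$, has density at most a multiple of $\min\{(\varepsilon(1-s))^{-k},s^{-k}\}$. The integral of this bound over $s$ is $O(\varepsilon^{1-k})$, because $k\ge2$. The last segment is treated in the same way. Hence $J_0$ has a density with $|J_0|\lesssim a\varepsilon^{1-k}\le1$.

*Step 5: extension to $\mathbb R^d$.* Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Fix a probability density $\theta\in C_c^\infty((0,1)^{d-k})$, which is omitted if $d=k$. Fix a smooth cutoff $\zeta$ that is supported in $Q'=[-3,4]^d$ and equals one on $[-2,3]^d$. Set

$$
Z=\{d_\Lambda\le4\varepsilon\}\times[0,1]^{d-k},\qquad J=c_0\,\theta(x'')\,(J_0(x'),0),
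$$

$$
\psi=c_0\,\theta(x'')\,(\theta_1-\theta_0)(x'),\qquad\phi=c_0^{-1}\zeta(x)\phi_0(x').
$$

Here $c_0>0$ is independent of $a$ and small enough that $|J|\le1$. For small $a$, we have $\zeta=1$ near $Z$. Now (7.1) follows from Steps 3 and 4, using (7.5) and $\varepsilon^{k-1}\lesssim a$. ∎

### 7.2 Exclusion of shortcuts

Away from $Z$, we move the gradient of the value function to points where $H$ behaves like a smooth function. A random choice achieves this on average. Define the nonnegative second difference

$$
S(x,p,q)=H(x,p+q)+H(x,p-q)-2H(x,p).
$$

**Lemma 7.2.** *Let $Q\subset\Omega$ be an open cube, let $Q',Z\subset Q$ be nonempty compact sets, and put $\rho=\operatorname{dist}(\cdot,Z)$. For every bounded measurable field $q$, there is a $U\in W^{3,\infty}(\mathbb R^d)$ with compact support in $Q$ such that $\|U\|_{W^{3,\infty}}\le1$, $\nabla U=0$ on $Z$, and*

$$
\int_{Q'\setminus Z}S(x,p_0+\nabla U,q)\lesssim\int_{Q'\setminus Z}\frac{|q|^2}{\rho^2}.
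$$

*The hidden constant is independent of $Z$ and $q$.*

*Proof.* Let $\Phi:\mathbb R\to\mathbb R$ be convex and $L_H$-Lipschitz. Its second difference with step $t>0$ is the convolution of the measure $\Phi''$ with $(t-|\cdot|)_+$. The integral of this second difference over $\mathbb R$ is therefore at most $2L_Ht^2$. Applying this on lines parallel to a vector $q$ gives, for every ball $B_r\subset\mathbb R^d$ of radius $r$,

$$
\frac1{|B_r|}\int_{B_r}S(x,p,q)\,\mathrm dp\lesssim\frac{|q|^2}r .
\tag{7.6}
$$

Take the Whitney decomposition of $\mathbb R^d\setminus Z$ and independent vectors $\xi_W$, each uniform on the unit ball. Let $\zeta\in C_c^\infty(Q)$ equal one near $Q'$, and set

$$
U(x)=c_1\zeta(x)\sum_W\ell_W^2\,\chi_W(x)\,\xi_W\cdot(x-x_W).
$$

On $Q\setminus Z$ we have $|D^iU|\lesssim c_1\rho^{3-i}$ for $0\le i\le3$. Thus $U\in W^{3,\infty}$, and $\nabla U=0$ on $Z$. A small fixed $c_1>0$ ensures that $\|U\|_{W^{3,\infty}}\le1$.

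Let $x\in Q'$ lie in the interior of a cube $W$. Conditionally on all the vectors other than $\xi_W$, the vector $p_0+\nabla U(x)$ is uniform on a ball of radius $c_1\ell_W^2\asymp\rho(x)^2$. By (7.6),

$$
\mathbb E\,S(x,p_0+\nabla U(x),q(x))\lesssim|q(x)|^2/\rho(x)^2.
$$

Integrate in $x$, and choose a realization for which the integral does not exceed its mean. ∎

**Proposition 7.3.** *Fix an open cube $Q\subset B$ and constants $K\ge1$ and $\kappa>0$. Let $\psi$ be given by Lemma 7.1. There is a $c>0$ such that, for all sufficiently small $\lambda$, one can choose $a\le\lambda^{1/4}$, the corresponding $Z$ and $J$ of Lemma 7.1, and a function $U$ as in Lemma 7.2, with the following property.*

*Suppose that $f$ and $G^\pm$ satisfy (H2), that $G^+-G^-=2\kappa a\psi$, and that both problems (1.1) have the same solution $(u,m)$, with $\nabla u=p_0+\nabla U$ in $Q$. Then*

$$
\int\psi\,(u_\lambda^+-u_\lambda^-)\ge c\,\lambda^{1/2}/M(\lambda)\qquad\text{for every }H_\lambda\in\mathcal R(\lambda,K).
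$$

*Proof.* Write $M=M(\lambda)$ and set $a=AM\lambda^{1/2}$, where $A\ge1$ will be fixed below. For small $\lambda$ we have $\lambda^{1/2}\le a\le\lambda^{1/4}$, so $M(a)\le M$. Until $A$ is fixed, all constants are independent of it.

Take $Z$, $J$ and $\phi$ from Lemma 7.1. By (7.1),

$$
|\nabla\phi|+|\Delta\phi|\lesssim M,\qquad|\nabla\phi|\lesssim a+M\rho .
$$

Let $\Omega_1=\{x\in Q':M\rho(x)>a\}$. Define $q=\lambda^{1/2}M^{-1}\nabla\phi$ on $\Omega_1$, and $q=0$ elsewhere. Then $|q|\lesssim\lambda^{1/2}\rho$, so Lemma 7.2 gives a function $U$ with

$$
\int_{\Omega_1}S(x,p_0+\nabla U,q)\lesssim\lambda .
\tag{7.7}
$$

These choices do not involve $f$, $G^\pm$ or $H_\lambda$.

Now consider data as in the statement. Let $\mathcal B^\pm$ be the functions of Lemma 5.3 for the two sources. Convexity of $H_\lambda$ gives

$$
\pm b_\lambda^\pm\cdot q\le H_\lambda(\cdot,\nabla u\pm q)-H_\lambda[\nabla u]+\mathcal B^\pm .
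$$

Adding the two inequalities, we find that

$$
\delta\cdot q\le S(\cdot,\nabla u,q)+4\omega+\mathcal B^++\mathcal B^- .
$$

Multiply by $\underline m$ and integrate over $\Omega_1$. By (7.7), (5.3), $\underline m\lesssim1$ and $\omega\le K\lambda$, the resulting right-hand side is $O(\lambda)$. Hence

$$
\int_{\Omega_1}\underline m\,\delta\cdot\nabla\phi\lesssim M\lambda^{1/2}.
\tag{7.8}
$$

This bounds the contribution of all shortcuts.

Put $X=(\int\mathcal E)^{1/2}$. Outside $\Omega_1$ we have $|\nabla\phi|\lesssim a$, so (5.6) gives

$$
\int_{\Omega\setminus\Omega_1}\underline m\,|\delta\cdot\nabla\phi|\lesssim a\lambda^{-1/2}X=AMX .
$$

Again by (5.6), the remaining terms in (5.1) satisfy

$$
\int\nu|\mu\Delta\phi|+|w-\underline m\delta|\,|\nabla\phi|\lesssim MX .
$$

Since $\int g\phi=2\kappa a$, these two bounds and (7.8) yield

$$
2\kappa AM\lambda^{1/2}\le C\big(AMX+M\lambda^{1/2}\big),
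$$

with $C$ independent of $A$. Choose $A=\max\{1,C/\kappa\}$. Then $X\ge\kappa\lambda^{1/2}/C$, and Lemma 5.2 gives

$$
\int\psi v=\frac{X^2}{2\kappa a}\gtrsim\frac{\lambda^{1/2}}M,
$$

as required. ∎

### 7.3 Conclusion of the proof

Shrink $B$ so that the concentric ball of four times its radius lies in $\Omega$. Let $c_B>0$ be the lower bound on $B$ given by Lemma 5.1, and put $\kappa=r_0c_B$. Fix $u_0\in C_c^\infty(\Omega)$ with $\nabla u_0=p_0$ in $B$.

Consider finitely or countably many disjoint open cubes $Q_j\subset B$. Apply Proposition 7.3 in each of them, with parameters $K_j$ and $\lambda_j$ to be chosen below. This gives $\psi_j$, $c_j$, $a_j$, $Z_j$, $J_j$ and $U_j$, where $\psi_j$ and $c_j$ do not depend on $\lambda_j$. Set

$$
u=u_0+\sum_jU_j .
$$

The functions $U_j$ have disjoint supports, so $\|u\|_{W^{3,\infty}}\lesssim1$. Since $\nabla u=p_0$ on each $Z_j$, we can choose $b\in D_pH[u]$ with $b=b_0$ on $\bigcup_jZ_j$. Let $m$ solve (3.2) with this drift and with $G=1$, and define

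$$
f=-\nu\Delta u+H[\nabla u]-m .
$$

By Lemma 5.1, $f$ is continuous, $\|f\|_{L^\infty}\lesssim1$, and $m\ge c_B$ on $B$. For a sequence of signs $\sigma=(\sigma_j)$, put

$$
b_\sigma=b+\frac\kappa m\sum_j\sigma_jJ_j,\qquad G_\sigma=1+\kappa\sum_j\sigma_ja_j\psi_j .
$$

Hypothesis (H3) gives $b_\sigma\in D_pH[u]$. By (7.1), the same pair $(u,m)$ solves (1.1) for every $G_\sigma$, with the drift $b_\sigma$.

*Proof of (a).* Use a single cube, with $K_1=K$ and $\lambda_1=\lambda$, and take $\psi=\kappa\psi_1$. For small $\lambda$, both sources take values in $[0,2]$. Proposition 7.3 gives the result.

*Proof of (b).* By increasing $\eta$, we may assume that $\eta(\lambda)\ge\lambda^{1/4}$. Use infinitely many cubes, with $K_j=j$. Choose $\lambda_j<1/j$ so small that Proposition 7.3 applies and

$$
\kappa\lambda_j^{1/4}\|\psi_j\|_{C^j}\le2^{-j-1},\qquad2j\,\|\psi_j\|_{L^\infty}\,\eta(\lambda_j)<c_j .
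$$

Then every $G_\sigma$ is smooth and takes values in $[\frac12,\frac32]$.

Given a family $H_\lambda\in\mathcal R(\lambda,K)$, let $u_\lambda^\sigma$ be the regularized value function for $G_\sigma$. Define

$$
\mathcal O_j=\Big\{\sigma\in\{-1,1\}^{\mathbb N}:\ \|u-u_{\lambda_j}^\sigma\|_{L^1}>j\,\eta(\lambda_j)\lambda_j^{1/2}/M(\lambda_j)\Big\}.
$$

By (5.7), these sets are open in the product topology. If $j\ge K$ and two sequences differ only in their $j$-th entry, then Proposition 7.3 shows that at least one of them lies in $\mathcal O_j$. Hence $\bigcup_{j\ge i}\mathcal O_j$ is open and dense for every $i$.

By Baire's theorem, some $\sigma$ belongs to infinitely many $\mathcal O_j$. The source $G=G_\sigma$ gives the assertion for the value function. The assertion for the density follows along the same sequence from (5.4), since $\omega\le K\lambda=o\big(\eta(\lambda)\lambda^{1/2}/M(\lambda)\big)$. ∎

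## 8 Example: a fixed problem with smooth data

The data of Theorem 4.1 depend on $\lambda$. A single spiral that becomes tighter towards its centre serves for all small $\lambda$, with a logarithmic loss.

**Proposition 8.1.** *Let $\Omega$ be the unit disc and let $\nu=1$, so that $m_*=(1-|x|^2)/4$. Set*

$$
\beta(x)=(-x_2,x_1)+e^{-1/|x|^2}x,\qquad H(x,p)=|\beta(x)\cdot p|,\qquad f=-m_*,
$$

*and let $G^+=1-\operatorname{div}(m_*\beta)$ and $G^-=1$. Both problems (1.1) have the solution $(u,m)=(0,m_*)$. For all sufficiently small $\lambda$ and every $H_\lambda\in\mathcal R(\lambda)$,*

$$
\|u_\lambda^+-u_\lambda^-\|_{H^1}\gtrsim\lambda^{1/2}|\log\lambda|^{-8}.
\tag{8.1}
$$

*For Moreau–Yosida regularization,*

$$
\lambda^{1/2}|\log\lambda|^{-8}\lesssim\|u-u_\lambda^+\|_{H^1}\lesssim\|m-m_\lambda^+\|_{L^2}\lesssim\lambda^{1/2}.
\tag{8.2}
$$

*Proof.* A direct calculation gives

$$
g=G^+-G^-=-e^{-1/|x|^2}\Big(\frac1{2|x|^2}-|x|^2\Big).
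$$

Thus $G^+$ is smooth and $|g|\le1$. The pair $(0,m_*)$ solves the two problems, with drifts $\beta$ and $0$, respectively.

Let $L=\frac12|\log\lambda|\ge2$. Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$, and put $\phi(x)=\chi(|x|^{-2}-L)^4$. On the support of $\phi$ we have $-g\asymp L\lambda^{1/2}$. Also, $\int\phi\asymp\int\phi^2\asymp L^{-2}$. These facts and differentiation of $\phi$ give

$$
\Big|\int g\phi\Big|\asymp\frac{\lambda^{1/2}}L,\qquad\|g\phi\|_{L^2}\asymp\lambda^{1/2},\qquad|\nabla\phi|+|\Delta\phi|\lesssim L^3\phi^{1/2}.
$$

Since $\phi$ is radial and $|\beta|\ge|x|$, we have $|\beta\cdot\nabla\phi|\le\lambda^{1/2}|\beta||\nabla\phi|$. It follows from (3.3) and (5.6) that

$$
|w\cdot\nabla\phi|\lesssim L^3(\phi\,\mathcal E)^{1/2}.
$$

Put $X=(\int\phi\,\mathcal E)^{1/2}$. Identity (5.1) gives $\lambda^{1/2}\lesssim L^4X$. Identity (5.2) then gives

$$
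X^2\lesssim(\lambda^{1/2}+L^3X)\|v\|_{H^1}\lesssim L^4X\|v\|_{H^1}.
$$

Hence $\|v\|_{H^1}\gtrsim L^{-4}X\gtrsim L^{-8}\lambda^{1/2}$, which is (8.1).

For Moreau–Yosida regularization, both $H_\lambda$ and $\partial H_\lambda/\partial p$ vanish at $p=0$. Therefore $(u_\lambda^-,m_\lambda^-)=(0,m_*)$, and (8.2) follows from (8.1), (5.7) and (5.3). ∎

The exact solution in this example is a polynomial. Consequently, no assumption of higher regularity on $(u,m)$ can by itself improve the exponent in (1.2).
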